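\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\s}{\sigma}
\newcommand{\e}{\varepsilon}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{On the degree of parallelism of reversible PCA\\ sampling from a Gibbs measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dai Pra, Scoppola and Scoppola introduced a reversible Probabilistic Cellular Automaton (PCA) that samples from a high temperature Gibbs measure in a volume $V$, with vanishing total variation error, while flipping $o(|V|^{1/2})$ spins per step. We ask whether some other reversible PCA with positive rates can do better. It cannot if it is translation invariant and of bounded range. This holds at every temperature, for every translation invariant finite range pair interaction that is not one-dimensional. For the nearest neighbor Ising ferromagnet in dimension $d\ge2$, above the critical temperature, it cannot if it is attractive, even if it is neither local nor translation invariant. Outside these two classes the bound can fail. For the planar Ising ferromagnet above the critical temperature we give a reversible PCA, local up to a reflection of the lattice, for which the exponent $1/2$ becomes $3/4$, and we show that $3/4$ is optimal for PCA of this form.
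\end{abstract}

\tableofcontents

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

A Probabilistic Cellular Automaton (PCA) on $\{-1,1\}^V$ is a Markov chain in which all spins are redrawn at once, independently given the present configuration:
\[
P(\s,\tau)=\prod_{i\in V}P_i(\tau_i|\s).
\]
Such chains are well suited to parallel computation, but it is difficult to prescribe their stationary measure. For sequential dynamics one does this by detailed balance. For a PCA detailed balance is very restrictive \cite{D,KV,DLR}. For instance, no translation invariant local PCA with positive rates is reversible for the planar Ising model.

Dai Pra, Scoppola and Scoppola \cite{DSS} showed that the obstruction disappears if a small error is allowed. To the Gibbs measure
\begin{equation}\label{gibbs}
\pi^G(\s)\propto\exp\Big[\sum_{i\ne j}J_{ij}\s_i\s_j\Big]
\end{equation}
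they associate the reversible PCA
\begin{equation}\label{dss}
P(\s,\tau)\propto\exp\Big[\sum_{i\neq j}J_{ij}\s_i\tau_j+q\sum_i\s_i\tau_i\Big].
\end{equation}
The inertia $q$ makes each spin flip with probability of order $\delta=e^{-2q}$. Under a Dobrushin condition, the stationary measure approaches $\pi^G$ in total variation when $\delta^2|V|\to0$. One can thus flip $o(|V|^{1/2})$ spins per step. The same condition appears for the planar Ising model at low temperature in \cite{PSS}. Variants with one-sided couplings are studied in \cite{LS,DSS2,ADSST}, and the use of (\ref{dss}) for annealing in \cite{FK}.

Reversibility does not require that the couplings in (\ref{dss}) be those in (\ref{gibbs}). One could adjust them to compensate for the error, add couplings between distant sites, or give up inertia altogether. So it is natural to ask:
\begin{quote}
\emph{Is the square root a limitation of the dynamics (\ref{dss}), or of reversible PCA as such?}
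\end{quote}
The impossibility theorems of \cite{D,KV} concern exact sampling and do not decide this, and we have not found the question in the literature.

We prove that the square root cannot be improved in two large classes of reversible PCA with positive rates. The first consists of the translation invariant rules of bounded range, with couplings of any size and sign (Theorem \ref{t1}). The second consists of all attractive rules, when the target is an Ising ferromagnet of bounded susceptibility on a triangle-free graph with bounded degrees, all at least three (Theorem \ref{t2}). In both classes inertia turns out to be necessary: an accurate sampler must have it, up to a symmetry of the model. On the square lattice, however, there is a reversible PCA outside both classes that reaches the exponent $3/4$ above the critical temperature (Theorem \ref{t3}).

\subsection{Definitions}

Throughout, $V$ is finite and all PCA have \emph{positive rates}, that is, $P_i(\tau_i|\s)>0$. We write $\s^{x,\pm}$ for $\s$ with the spin at $x$ set to $\pm1$, and $\s^x$ for $\s$ with that spin flipped.

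We recall the form of reversible PCA \cite{KV}. Let $P$ be reversible for $\nu$, and let $\mu(\s,\tau)=\nu(\s)P(\s,\tau)$. Then $\log\mu$ is affine in $\tau$ and, being symmetric, also in $\s$. Hence
\begin{equation}\label{mu}
\mu(\s,\tau)\propto\exp\Big[\sum_{i,j}K_{ij}\tau_i\s_j+\sum_ih_i(\s_i+\tau_i)\Big]
\end{equation}
for a symmetric matrix $K$ and a vector $h$. Conversely, every such pair $(K,h)$ defines a reversible PCA, with
\begin{equation}\label{form}
P_i(\tau_i|\s)=\frac{e^{\tau_it_i(\s)}}{2\cosh t_i(\s)},\qquad t_i(\s)=\sum_jK_{ij}\s_j+h_i,
\end{equation}
and stationary measure
\begin{equation}\label{stat}
\pi^{PCA}(\s)\propto\prod_ie^{h_i\s_i}\cosh t_i(\s).
\end{equation}
The dynamics (\ref{dss}) has $K=J+qI$ and $h=0$. The PCA is \emph{attractive} if each $P_i(+1|\s)$ is nondecreasing in $\s$, that is, if all $K_{ij}\ge0$.

Now let $V=(\Z/L\Z)^d$, let $h_i=h$, and let $k$ be a real function on $\Z^d$ supported in $[-R,R]^d$. We consider two kinds of reversible PCA of \emph{range} $R$.
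\begin{itemize}
\item[-] A \emph{homogeneous} PCA has $K_{ij}=k(j-i)$, with $k$ even. These are all the translation invariant reversible rules of range $R$.
\item[-] A \emph{reflected} PCA has $K_{ij}=k(j+i)$, with $k$ arbitrary. If the sites are relabeled by $i\mapsto-i$ at odd times, this chain alternates the two local rules with couplings $k(x)$ and $k(-x)$. The shaken dynamics of \cite{ADSST} is an alternation of this kind.
\end{itemize}
In both cases, with $t(\s)=\sum_xk(x)\s_x+h$,
\begin{equation}\label{stat2}
\pi^{PCA}(\s)\propto\prod_{i\in V}e^{h\s_i}\cosh t(\s_{i+\cdot}).
\end{equation}
Counting flips would give credit to useless moves such as $\s\mapsto-\s$. We measure parallelism instead by the \emph{noise}
\[
p=\max_\s\frac1{1+e^{2|t(\s)|}},
\]
the largest probability with which a spin takes its less likely value. For (\ref{dss}) with large $q$, $p$ is of order $\delta$. In equilibrium the configurations at times $0$ and $2$ are conditionally independent and identically distributed given that at time $1$. They therefore differ on average in at most $2p|V|$ spins.

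On the torus we take $J_{ij}=J(j-i)$, with $J$ even and finitely supported in $\Z^d\setminus\{0\}$. We call $J$ \emph{multidimensional} if its support is not contained in a line. A multidimensional $J$ is
\begin{itemize}
\item[-] of \emph{square type} if its support is $\{\pm u,\pm v\}$;
\item[-] of \emph{triangular type} if its support is $\{\pm u,\pm v,\pm(u-v)\}$ and $J(u)J(v)J(u-v)>0$.
\end{itemize}

\subsection{Results}

The first result has no assumption on the temperature, on the signs of $J$, or on the size of $k$ and $h$.

\begin{theorem}\label{t1}
Fix a multidimensional $J$ and a range $R$. There are $c>0$ and $L_0$ such that, for $L\ge L_0$, every homogeneous reversible PCA of range $R$ satisfies
\begin{equation}\label{half}
\|\pi^{PCA}-\pi^G\|_{TV}\ \ge\ 1-\exp(-c\,p^2|V|).
\end{equation}
If the left side stays bounded away from $1$ along a sequence of such PCA with $L\to\infty$, then, up to a change of sign of $k$, we have $k(0)\to\infty$ and $k(x)\to J(x)$ for all $x\ne0$.
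\end{theorem}

Thus $p^2|V|\to0$, the hypothesis of \cite{DSS}, is necessary in the whole class for the error to vanish. This also limits the speed of the chain. Let $\lambda_*$ be the largest modulus of a nontrivial eigenvalue of $P$. In equilibrium
\[
(1-\lambda_*^2)\Var(\tau_0)\le\E\Var(\tau_0|\s)\le4p.
\]
If the error is at most $1/4$, then $\Var(\tau_0)\ge3/4$. So the relaxation time $(1-\lambda_*)^{-1}$ is at least a constant times $|V|^{1/2}$, however high the (fixed) temperature.

In the second result every spin may depend on all the others, each in its own way.

\begin{theorem}\label{t2}
Let $G_n$ be finite triangle-free graphs with all degrees between $3$ and a constant $\Delta$. Let $J_{ij}$ equal a constant $J>0$ on the edges and $0$ elsewhere, and assume that
\begin{equation}\label{chi}
\chi:=\sup_n\max_x\sum_y\pi^G(\s_x\s_y)<\infty.
\end{equation}
Let $P_n$ be attractive reversible PCA on the vertex sets $V=V_n$, with $\|\pi^{PCA}-\pi^G\|_{TV}\to0$. Draw $\s$ from $\pi^G$ and $\tau$ from $P_n(\s,\cdot)$. Then for large $n$ there are automorphisms $\theta=\theta_n$ of $G_n$, with $\theta^2=\mathrm{id}$, such that
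\[
\sum_{i\in V}\mathbb P(\tau_i\ne\s_{\theta i})^2\longrightarrow0 .
\]
In particular, up to the relabeling $\theta$, one step flips on average $o(|V|^{1/2})$ spins.
\end{theorem}

This applies to the nearest neighbor Ising ferromagnet on tori of dimension $d\ge2$ at every temperature above the critical one. There (\ref{chi}) follows from \cite{ABF} and the Simon--Lieb inequality.

The third result describes what is gained by a reflection. We say that $\pi^G$ satisfies a \emph{uniform Poincar\'e inequality} if
\begin{equation}\label{poinc}
\Var_{\pi^G}(\varphi)\le C_P\sum_{x\in V}\pi^G\big[(\varphi(\s^x)-\varphi(\s))^2\big]\qquad\text{for all }\varphi,
\end{equation}
with $C_P$ independent of $L$. For the nearest neighbor ferromagnet this holds at every temperature above the critical one, as a consequence of the uniform log-Sobolev inequality of \cite{BD}.

\begin{theorem}\label{t3}
Fix a multidimensional $J$ and a range $R$. There are $c,C,\delta_0>0$ and $L_0$ such that the following holds for $L\ge L_0$.
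\begin{itemize}
\item[(a)] If $J$ is neither of square nor of triangular type, every reflected PCA of range $R$ satisfies (\ref{half}).
\item[(b)] If $J$ is of square type, every reflected PCA of range $R$ satisfies
\[
\|\pi^{PCA}-\pi^G\|_{TV}\ge1-\exp(-c\,p^4|V|).
\]
\item[(c)] Let $J$ be of square type and assume (\ref{poinc}). For every $\delta\in(0,\delta_0]$ there is a reflected PCA, with $k$ supported on $\{0,u,v,u-v\}$, such that $c\delta\le P_i(-\s_{-i}|\s)\le C\delta$ for all $i,\s$, and
\[
\|\pi^{PCA}-\pi^G\|_{TV}\le C\delta^2|V|^{1/2}.
\]
\end{itemize}
\end{theorem}

For the nearest neighbor ferromagnet at high temperature, the best exponent for reflected PCA of bounded range is therefore $3/4$ if $d=2$ and $1/2$ if $d\ge3$. To our knowledge, the published total variation estimates for (\ref{dss}) and its one-sided variants on the lattice do not go beyond $1/2$.

\subsection{Discussion and open problems}

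\begin{itemize}
\item[1-] {\bf The assumptions on the model}

The triangular type has to be excluded. By the classical star--triangle relation, its three couplings are produced by a single term $\log\cosh(k(0)\s_0+k(u)\s_u+k(v)\s_v)$. A reflected PCA with fixed noise is then exact, and it is attractive in the ferromagnetic case. Two weights do the same for the Ising model on a cycle. So neither ``triangle-free'' nor ``degrees at least $3$'' can be removed from Theorem \ref{t2}. By Theorem \ref{t3}(c), neither can ``attractive''.

\item[2-] {\bf Hidden spins}

The measure (\ref{stat}) is that of a restricted Boltzmann machine with $|V|$ hidden units and symmetric weights. It is known that the interactions induced by different hidden units can cancel, and that they cannot when the weights are ferromagnetic \cite{BKM}. The latter fact is the starting point for Theorem \ref{t2}. In Theorems \ref{t1} and \ref{t3} we avoid cancellations by looking at extreme points of the support of $k$. The main difficulty in both arguments is that the weights are unbounded, as they must be if (\ref{dss}) is to be included.

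\item[3-] {\bf What is left open}

We prove no bound for reversible PCA that are neither attractive, homogeneous nor reflected. In particular, we do not know whether $1/2$ is the best exponent for all reversible PCA when $d\ge3$. The constant in (\ref{half}) is obtained by compactness, and its dependence on $R$ is not explicit. We do not know whether (\ref{chi}) is needed in Theorem \ref{t2}.
\end{itemize}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs}

\subsection{Second differences of $\log\cosh$}

The interaction that one factor of (\ref{stat}) induces between two spins, or two groups of spins, is given by
\begin{align}
D(r;a,b)&=\sum_{s,s'=\pm1}ss'\log\cosh(r+sa+s'b)
=\int_{-a}^a\!\int_{-b}^b\sech^2(r+y+z)\,dz\,dy\nonumber\\
&=\log\Big(1+\frac{2\sinh2a\,\sinh2b}{\cosh2r+\cosh2(a-b)}\Big).\label{D}
\end{align}
This function is odd in $a$ and in $b$.

\begin{lemma}\label{lD}
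Let $a,b\ge0$, $I=[r-a-b,\,r+a+b]$ and $D=D(r;a,b)$.
\begin{itemize}
\item[(a)] $0\le D\le4\min(a,b)$.
\item[(b)] If $a,b\ge\eta>0$ and $t\in I$, then $D\ge\eta^2e^{-4\eta}\sech^2t$.
\item[(c)] If the distance from $0$ to $I$ tends to infinity, then $D\to0$.
\item[(d)] If $a,b\to\infty$ and the endpoints of $I$ tend to $-\infty$ and $+\infty$, then $D\to\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from $\int_{\mathbb R}\sech^2=2$. For (b), restrict the integral to a square of side $\eta$ containing a point with $r+y+z=t$, and use $|(\log\sech^2)'|\le2$. The last expression in (\ref{D}) is at most $e^{2(a+b-|r|)}$, which gives (c). It also gives (d), since there both $a+b-|r|$ and $a+b-|a-b|$ tend to infinity.
\end{proof}

\subsection{Proof of Theorem \ref{t1} and of Theorem \ref{t3}(a),(b)}

In this subsection constants depend only on $d$, $J$ and $R$. Let $f(\s)=\log\cosh t(\s)$, and expand $f=\sum_A\hat f(A)\s_A$, where $\s_A=\prod_{x\in A}\s_x$. For finite $A\subset\Z^d$ with $|A|\ge2$ put
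\[
c_A=\sum_{i\in\Z^d}\hat f(A-i)-\begin{cases}2J(x-y)&\text{if }A=\{x,y\},\\0&\text{if }|A|\ge3,\end{cases}
\qquad\qquad\e=\max_{|A|\ge2}|c_A|.
\]
By (\ref{stat2}), for large $L$ the $c_A$ are the coefficients of degree at least two of $\log(\pi^{PCA}/\pi^G)$. The number $\e$ depends on $(k,h)$ but not on $L$.

\begin{proposition}\label{pblock}
For large $L$ we have $\|\pi^{PCA}-\pi^G\|_{TV}\ge1-\exp(-c\min(\e,1)^2|V|)$.
\end{proposition}

\begin{proof}
Let $R'$ bound the sup-norm diameter of the sets that interact under either measure. We may assume $\e>0$. Take $A$ with $|c_A|=\e$, and let $Q$ be the cube of radius $R'$ around a point of $A$. Place $M\ge c|V|$ translates of $Q$ in the torus, at mutual distances larger than $R'$. Given the spins outside these cubes, both measures are products over the cubes.

Let $\nu'$ and $\pi'$ be the two conditional laws on $Q$. Every interacting set that contains $A$ lies in $Q$. So the coefficient of $\s_A$ in $\log(\nu'/\pi')$ is $c_A$, whatever the outside spins. Hence $|\log(\nu'(\zeta)/\pi'(\zeta))|\ge\e$ for some configuration $\zeta$. Since $\pi'(\zeta)\ge c$,
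\[
\sum\sqrt{\nu'\pi'}=1-\tfrac12\sum\big(\sqrt{\nu'}-\sqrt{\pi'}\big)^2\le1-c\min(\e,1)^2 .
\]
The same holds in each cube. Multiply these bounds, and sum over the outside spins using the Cauchy--Schwarz inequality. This gives
\[
1-\|\pi^{PCA}-\pi^G\|_{TV}\le\sum_\s\sqrt{\pi^{PCA}(\s)\pi^G(\s)}\le\big(1-c\min(\e,1)^2\big)^M.\qedhere
\]
\end{proof}

It remains to bound $\e$ from below in terms of $p$. We first determine how $\e$ can be small.

\begin{lemma}\label{lrigid}
Let $J$ be multidimensional, and let $(k_n,h_n)$ be a sequence of range $R$ with $\e_n\to0$. Along a subsequence, one of the following holds.
\begin{itemize}
\item[(A)] There are a site $x_0$ and a sign $s$ such that $\min_\s s\,\s_{x_0}t_n(\s)\to\infty$.
\item[(B)] $J$ is of triangular type, and $k_n$ is not even.
\end{itemize}
\end{lemma}

\begin{proof}
Pass to a subsequence along which every $k_n(x)$ and every $t_n(\s)$ converges in $[-\infty,\infty]$. Let $U=\{x:\lim k_n(x)\ne0\}$. Let $S$ be the set of $x\in U$ such that, for some $\s$, the sequences $t_n(\s^{x,+})$ and $t_n(\s^{x,-})$ do not tend to the same infinite limit.

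Write $\partial_xg=\frac12(g(\s^{x,+})-g(\s^{x,-}))$. For $x\neq y$,
\[
\partial_x\partial_yf_n=\tfrac14D\big(r_n;k_n(x),k_n(y)\big),\qquad r_n=t_n-k_n(x)\s_x-k_n(y)\s_y .
\]
Call a pair of distinct sites \emph{active} if both are in $U$ and at least one is in $S$. For an inactive pair, $\partial_x\partial_yf_n\to0$ by Lemma \ref{lD}(a),(c). For an active pair, $|\partial_x\partial_yf_n(\s)|$ stays away from zero for some $\s$, by Lemma \ref{lD}(b).

Apply $\partial_z\partial_0$ to the sum of the translates of $f_n$. Since $\e_n\to0$, for every $z\ne0$ and every $\s\in\{-1,1\}^{\Z^d}$ we get
\begin{equation}\label{star}
\sum_{y:\ \{y+z,\,y\}\text{ active}}(\partial_{y+z}\partial_yf_n)(\s_{\cdot-y})\longrightarrow2J(z).
\end{equation}
In particular the support of $J$ lies in $U-U$. So $U$ is not contained in a line, and $S\ne\emptyset$.

Order $\Z^d$ by a real linear form $\ell$ that is injective on $\Z^d$. Let $x^+,x^-$ be the largest and smallest points of $U$, and $y^+,y^-$ those of $S$. If $S$ has at least two points and lies on a line, we choose $\ell$ so that $x^+$ is not on that line. This is possible because the convex hull of $U$ has a vertex off the line.

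\smallskip\noindent\emph{Case 1: $x^+,x^-\in S$.}
For $z=x^+-x^-$ the sum (\ref{star}) has a single term, so $J(z)\ne0$. With $a_n=|k_n(x^+)|$ and $b_n=|k_n(x^-)|$, the quantity $D(r_n(\s);a_n,b_n)$ has the same finite positive limit for all $\s$. By (\ref{D}),
\[
\frac{\cosh2r_n(\s)+\cosh2(a_n-b_n)}{\cosh2r_n(\s')+\cosh2(a_n-b_n)}\longrightarrow1\qquad\text{for all }\s,\s'.
\]
If $\max_\s\cosh2r_n(\s)=o(\cosh2(a_n-b_n))$, then $|a_n-b_n|-\max_\s|r_n(\s)|\to\infty$. Then (A) holds with $x_0=x^+$ or $x_0=x^-$.

Otherwise, along a subsequence, $\cosh2r_n(\s)/\cosh2r_n(\s')\to1$, and so $|r_n(\s)|-|r_n(\s')|\to0$ for all $\s,\s'$. If $U$ had two points besides $x^\pm$, then $r_n$ would take three values with gaps bounded below. Their moduli could not all agree up to $o(1)$. Thus $U$ consists of three non-collinear points, and $k_n$ is not even for large $n$. All three pairs in $U$ are active, and their differences are distinct up to sign. By (\ref{star}), $J(x-y)$ is nonzero and has the sign of $k_n(x)k_n(y)$ for all distinct $x,y\in U$. The product of these three signs is positive, so (B) holds.

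\smallskip\noindent\emph{Case 2: $x^+$ or $x^-$ is not in $S$.}
If some $t_n(\s)$ had a finite limit, we would have $S=U$. So $|t_n(\s)|\to\infty$ for all $\s$. The function $T=\lim\sgn t_n$ depends exactly on the spins in $S$. If $|S|=1$ we have (A). We assume $|S|\ge2$ and derive a contradiction.

For $y\in S$, the function $\partial_yT$ depends on every spin $y'\in S\setminus\{y\}$. Indeed, suppose $\partial_{y'}\partial_yT\equiv0$. Once the other spins are fixed, $T$ is then a constant, $\pm\s_y$ or $\pm\s_{y'}$. Both of the last two forms occur. For large $n$ they force $|k_n(y)|>|k_n(y')|$ and $|k_n(y')|>|k_n(y)|$ respectively, which is absurd.

Moreover $f_n=Tt_n-\log2+o(1)$, so
\begin{equation}\label{piv}
\partial_x\partial_yf_n=k_n(x)\,\partial_yT+o(1)\qquad(x\in U\setminus S,\ y\in S).
\end{equation}
The active pairs $(x,y)$ that maximize $\ell(x-y)$ are among $(x^+,y^-)$ and $(y^+,x^-)$. Suppose only the first is a maximizer. Then $\ell(x^+-y^+)>\ell(y^--x^-)\ge0$, so $x^+\notin S$. By (\ref{star}) and (\ref{piv}), $k_n(x^+)\partial_{y^-}T(\s)$ has a finite limit independent of $\s$. This is impossible, since $\partial_{y^-}T$ is not constant and $|k_n(x^+)|$ is bounded below. The same argument applies if only the second pair is a maximizer.

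If both are maximizers, then $w:=x^+-y^+=y^--x^-$. Here $w\ne0$ because we are not in Case 1, so $x^\pm\notin S$. Now
\[
k_n(x^+)\,(\partial_{y^-}T)(\s_{\cdot-y^-})+k_n(x^-)\,(\partial_{y^+}T)(\s_{\cdot-x^-})
\]
has a finite limit independent of $\s$. The two terms must therefore depend on the same spins, which means that
\[
S\setminus\{y^-\}=(S\setminus\{y^+\})+w .
\]
So $S$ is an arithmetic progression of step $w$, and $x^+=y^++w$ lies on its line. This contradicts the choice of $\ell$.
\end{proof}

\begin{proposition}\label{pkey}
Let $J$ be multidimensional and let $k$ have range $R$. If $k$ is even, or if $J$ is neither of square nor of triangular type, then $\e\ge cp$. If $J$ is of square type, then $\e\ge cp^2$.
\end{proposition}

\begin{proof}
Suppose that a sequence violates one of the two claims, so that $\e/p\to0$ or $\e/p^2\to0$ respectively. We omit the index $n$. Then $\e\to0$, and alternative (A) of Lemma \ref{lrigid} holds along a subsequence. Neither $\e$ nor $p$ changes if we translate $k$ or change the sign of $(k,h)$. So we may take $x_0=0$ and $s=1$. For even $k$ no translation is needed, because $x_0$ is the unique maximizer of $|k|$.

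Introduce an extra index $*$, with $\s_*=1$ and $k(*)=h$. Below, $x$ ranges over $*$ and the nonzero sites. We have
\begin{equation}\label{exp}
f=k(0)-\log2+\sum_xk(x)\s_0\s_x+\log(1+\psi),\qquad
\psi=e^{-2\s_0t}=\delta\prod_x(1-\gamma_x\s_0\s_x),
\end{equation}
where $\gamma_x=\tanh2k(x)$ and $\delta$ is the average of $\psi$ over all configurations. By (A), $\max\psi\to0$. Since $\delta\le\max\psi\le C\delta$, the numbers $p$ and $\delta$ are comparable and tend to zero. The pair coefficients give
\begin{equation}\label{pair}
k(x)+k(-x)=2J(x)+O(\delta+\e)\qquad\text{for every site }x\ne0 .
\end{equation}
Pass to a subsequence with $\gamma_x\to\bar\gamma_x$, and let $W=\{x:\bar\gamma_x\ne0\}$. If $J(x)\ne0$, then (\ref{pair}) shows that $W$ contains $x$ or $-x$, and contains both if $k$ is even.

\smallskip\noindent\emph{Case 1: $|W|\ge3$.}
We have $\delta^{-1}\log(1+\psi)\to g:=\prod_{x\in W}(1-\bar\gamma_x\s_0\s_x)$. When $g$ is expanded, distinct subsets of $W$ give distinct monomials, each with a nonzero coefficient. Let $W_0=(W\setminus\{*\})\cup\{0\}$. Choose $B\subset W$ with $|B|=3$ such that $A=(B\setminus\{*\})\cup\{0\}$ contains the lexicographically largest and smallest points of $W_0$.

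The monomial given by $B$ is $\s_A$, and $|A|\ge3$. No other translate of $A$ is contained in $W_0$. Hence $c_A/\delta\to\hat g(A)\ne0$. So $\e/p$ stays bounded below, a contradiction.

\smallskip\noindent\emph{Case 2: $|W|\le2$.}
Then $J$ is of square type and $k$ is not even, so we are proving the second claim. After changing the signs of $u$ and $v$ if necessary, $W=\{u,v\}$. Put
\[
\kappa=\max_{x\ne u,v}|\gamma_x|\to0,\qquad\psi_0=\delta(1-\gamma_u\s_0\s_u)(1-\gamma_v\s_0\s_v).
\]
Then
\begin{equation}\label{exp2}
\log(1+\psi)=\log(1+\psi_0)-\psi_0\sum_{x\ne u,v}\gamma_x\s_0\s_x+O(\delta\kappa^2+\delta^2\kappa).
\end{equation}
The first term on the right is an even function of three spins, so it has degree at most two. The part of degree at least three of the second term is
\[
-\delta\gamma_u\gamma_v\sum_{x\ne u,v}\gamma_x\,\s_0\s_u\s_v\s_x .
\]
Two distinct translates of the triangle $\{0,u,v\}$ share at most one point. So no two of these monomials are translates of each other, and eventually $\e\ge c\delta\kappa$.

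Since $J(u-v)=0$, (\ref{exp}) and (\ref{exp2}) also give
\[
c_{\{u,v\}}=k(u-v)+k(v-u)+\delta\gamma_u\gamma_v+O(\delta^2+\delta\kappa).
\]
Therefore $\delta\le C(\e+\kappa)\le C'\e/\delta$. So $\e/p^2$ stays bounded below, again a contradiction.
\end{proof}

Since $p\le1/2$, Propositions \ref{pblock} and \ref{pkey} give (\ref{half}) and parts (a) and (b) of Theorem \ref{t3}.

For the last assertion of Theorem \ref{t1}, Proposition \ref{pblock} gives $\e\to0$. As $k$ is even, every subsequence has a further subsequence along which (A) holds with $x_0=0$. Choose the sign of $k$ so that $k(0)\ge0$. Then $k(0)\to\infty$, and (\ref{pair}) gives $k(x)\to J(x)$ for $x\neq0$. \qed

\subsection{Proof of Theorem \ref{t2}}

We omit the index $n$ and write $\pi=\pi^G$. Constants may depend on the sequence, but not on $n$ or on the sites. ``With high probability'' (w.h.p.) means with probability tending to one. We prove statements about a site for an arbitrary sequence of sites, so they hold uniformly in the site.

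The pair $(\s,\tau)$ is as in the theorem. Its law is within $o(1)$ of the symmetric measure $\mu$ in (\ref{mu}). In particular the law of $\tau$ is within $o(1)$ of $\pi$.

We use two properties of $\pi$. First, given the other spins, each spin takes either value with probability at least $c$. Second, for a vector $w\ge0$ of Euclidean norm $|w|$,
\begin{equation}\label{gauss}
\pi[(w\cdot\s)^2]\le\chi|w|^2,\qquad\pi[e^{\pm w\cdot\s}]\le e^{\chi|w|^2/2}.
\end{equation}
The first bound follows from (\ref{chi}). The second follows from the first, from spin-flip symmetry, and from the GHS inequality \cite{GHS}, by which $s\mapsto\log\pi[e^{sw\cdot\s}]$ has nonpositive third derivative for $s\ge0$.

Since $\pi^{PCA}$ need not be a Markov field, the hypothesis gives information only on typical configurations. We begin with a way to modify $\s$ that keeps it typical.

Consider a family of disjoint sets $X_m\subset V$, each with at most two points. Select them independently, with probabilities $\alpha_m$ such that $\sum_m\alpha_m^2$ is bounded in $n$. Split the union $X$ of the selected sets into two parts $A$ and $B$ in any way. If all this is done independently of $\s$, we call $(A,B)$ \emph{admissible}. Deterministic disjoint sets of bounded size are an example.

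Let $\s^{ss'}$ be $\s$ with the spins in $A$ set to $s$ and those in $B$ set to $s'$. Let $e(A,B)$ be the number of edges between $A$ and $B$. Put $K_j(A)=\sum_{x\in A}K_{jx}$ and
\[
D_j(A,B)=D\Big(h_j+\sum_{x\notin X}K_{jx}\s_x\,;\ K_j(A),\,K_j(B)\Big)\ge0 .
\]
The interval $I$ of Lemma \ref{lD} is here $[t_j(\s^{--}),t_j(\s^{++})]$, and it contains $t_j(\s)$.

\begin{lemma}\label{lsurg}
Let $(A,B)$ be admissible. An event whose $\pi$-probability tends to one holds w.h.p.\ for each $\s^{ss'}$. Moreover,
\begin{equation}\label{sum}
\sum_{j\in V}D_j(A,B)-8J\,e(A,B)\longrightarrow0\qquad\text{in probability.}
\end{equation}
\end{lemma}

\begin{proof}
Fix a set $X$ and values $\eta$ on it, and let $\s^{X,\eta}$ be the modified configuration. Its law has density
\[
L_{X,\eta}(\s)={\bf 1}\{\s|_X=\eta\}\sum_\zeta\frac{\pi(\s^{X,\zeta})}{\pi(\s)}
\]
with respect to $\pi$. Let $(X',\eta')$ be a second such pair, and let $N(X')$ consist of $X'$ and its neighbors. There is $M=M(J,\Delta)$ such that
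\[
L_{X',\eta'}(\s^{X,\eta})\le M^{|X\cap N(X')|}\,L_{X'\setminus X,\,\eta'}(\s).
\]
Indeed, removing the summation over a spin in $X\cap X'$ costs a bounded factor. The remaining ratios involve only spins in $N(X')$, and restoring each modified spin there costs another bounded factor. Taking expectations,
\[
\pi[L_{X,\eta}L_{X',\eta'}]\le M^{|X\cap N(X')|}.
\]
So the density of $\s^{ss'}$ has second moment at most $\E M^{|X\cap N(X')|}$, where $X'$ is now an independent copy of $X$.

Write $m\sim m'$ if $X_m$ meets $N(X_{m'})$. Each index is related to a bounded number of others. Let $\beta_{m'}=\sum_{m\sim m'}\alpha_m\le C$, and let $\xi_{m'}$ be the indicator that $X_{m'}$ is selected in $X'$. Averaging first over $X$,
\[
\E M^{|X\cap N(X')|}\le\E\exp\Big(M^2\sum_{m'}\xi_{m'}\beta_{m'}\Big)\le\exp\Big(C\sum_{m'}\alpha_{m'}\beta_{m'}\Big)\le\exp\Big(C'\sum_m\alpha_m^2\Big).
\]
The first assertion follows by the Cauchy--Schwarz inequality.

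Now $F=\log(\pi^{PCA}/\pi)$ tends to zero in $\pi$-probability. Hence $\sum_{s,s'}ss'F(\s^{ss'})\to0$ in probability. By (\ref{gibbs}) and (\ref{stat}), this sum is the left side of (\ref{sum}).
\end{proof}

Call a sequence of nonzero vectors $w\ge0$ \emph{spread} if $\max_xw_x=o(|w|)$. For such $w$, choose an independent set $\mathcal I$ of the graph with $\sum_{x\in\mathcal I}w_x^2\ge|w|^2/(\Delta+1)$. Fix $\lambda>0$. Put each $x\in\mathcal I$, independently, in $A$ with probability $\lambda w_x/|w|$, in $B$ with the same probability, and otherwise in neither. We call $(A,B)$ a \emph{$\lambda$-sample} of $w$. It is admissible, and $e(A,B)=0$. Moreover, w.h.p.
\begin{equation}\label{sample}
\sum_{x\in A:\ \s_x=-1}w_x\ge c\lambda|w|,\qquad\sum_{x\in B}w_x\ge c\lambda|w|,
\end{equation}
with $c$ independent of $\lambda$. To see this, condition on the spins outside $\mathcal I$. Each sum then has independent terms, mean at least $2c\lambda|w|$, and variance at most $\lambda\sum_xw_x^3/|w|=o(|w|^2)$.

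The next two lemmas show that the PCA must have inertia.

\begin{lemma}\label{lquiet}
For every site $i$, $|t_i(\s)|\to\infty$ in probability.
\end{lemma}

\begin{proof}
Suppose that $\mathbb P(|t_i(\s)|\le C)\ge c$ along a subsequence. By (\ref{sum}) and Lemma \ref{lD}(b), no admissible pair with $e(A,B)=0$ can have both $K_i(A)$ and $K_i(B)$ bounded below w.h.p. Among any three sites two are not adjacent, so the third largest entry of the row $K_{i\cdot}$ tends to zero.

Let $a,b$ be the sites of the two largest entries, and let $w$ be the row with these two entries replaced by zero. Then $|w|\to0$. Otherwise $w$ would be spread along a subsequence, and a $1$-sample would be a pair of the excluded kind.

We now use the symmetry of $K$ to read this row as a column. Let $y$ be a neighbor of $i$, and put $m(\s)=\sum_jw_j\tanh t_j(\s)=\E[w\cdot\tau|\s]$. For $j\ne a,b$ we have $K_{ji}=w_j\le1$. The integral in (\ref{D}) and the bound $|(\log\sech^2)'|\le2$ give
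\[
\sum_{j\ne a,b}D_j(i,y)\le C\sum_jw_j\big[\tanh t_j(\s^{y,+})-\tanh t_j(\s^{y,-})\big]=C\big[m(\s^{y,+})-m(\s^{y,-})\big].
\]
By (\ref{gauss}), $w\cdot\tau\to0$ in probability. Its conditional variance given $\s$ is at most $|w|^2$. So $m(\s)\to0$ in probability, and the same holds for $m(\s^{y,\pm})$. By (\ref{sum}), w.h.p.
\[
D_a(i,y)+D_b(i,y)\ge4J\qquad\text{for every neighbor $y$ of $i$.}
\]
Since $i$ has at least three neighbors, there are then $j\in\{a,b\}$ and two neighbors $y,z$ with $D_j(i,y)\ge2J$ and $D_j(i,z)\ge2J$. We can choose $j,y,z$ as functions of the spins of $\s$ outside $i$, from a bounded number of possibilities. By Lemma \ref{lD}(a), $K_{jy},K_{jz}\ge J/2$.

The sites $y$ and $z$ are not adjacent, so $D_j(y,z)\to0$ in probability for both values of $\s_i$. By Lemma \ref{lD}(b), for each value of $\s_i$ the four values of $t_j$ obtained by varying $\s_y,\s_z$ have w.h.p.\ a common sign, and their moduli diverge. This sign must change with $\s_i$, since otherwise $D_j(i,y)$ would be small by Lemma \ref{lD}(c). Hence $t_j(\s^{i,\pm})\to\pm\infty$ in probability, and $\tau_j=\s_i$ w.h.p.

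Thus $\s_i$ agrees w.h.p.\ with a function of $\tau$ and of the other spins of $\s$. But under $\mu$ its conditional law given these variables is $P_i(\cdot|\tau)$, and $|t_i(\tau)|\le C$ with probability at least $c-o(1)$. This is a contradiction.
\end{proof}

\begin{lemma}\label{lcopy}
Let $\theta i$ be the site of the largest entry of the row $K_{i\cdot}$. Then
\[
\sum_{x\ne\theta i}K_{ix}^2\le C,\qquad K_{i,\theta i}-|h_i|\to\infty .
\]
\end{lemma}

\begin{proof}
Write $a=\theta i$. By Lemma \ref{lquiet}, $\tau_i=\sgn t_i(\s)$ w.h.p. So $t_i(\s)$ takes each sign with probability $\frac12+o(1)$. Call $x$ \emph{pivotal} at $\s$ if $t_i(\s^{x,-})<0\le t_i(\s^{x,+})$. We first show that $a$ is pivotal with probability bounded below.

Suppose that this probability tends to zero along a subsequence. If $x$ is pivotal at $\s$, then $a$ is pivotal at $\s^{x,+}$ or at $\s^{x,-}$, because $K_{ia}\ge K_{ix}$. Therefore, for each fixed $r$, w.h.p.\ no change of the spins at the $r$ sites with largest entries alters the sign of $t_i$. This remains true for some $r=r_n$ tending to infinity slowly enough.

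Let $\Sigma$ be the sum of these $r$ entries, let $w$ be the rest of the row, and let $t'=w\cdot\s+h_i$. W.h.p.\ $t'+\Sigma$ and $t'-\Sigma$ have the sign of $t_i$, so that $|t'|\ge\Sigma$ and $|t_i|\le2|t'|$. In particular $t'$ takes each sign with probability $\frac12+o(1)$. By (\ref{gauss}), $|h_i|\le C|w|$ and $t'/|w|$ is tight. It follows that $t_i/|w|$ is tight, that $|w|\to\infty$, and that $\Sigma\le C|w|$. The entries of $w$ are at most $\Sigma/r$, so $w$ is spread.

Choose $C'$ such that $-C'|w|\le t_i(\s)<0$ with probability at least $1/4$. Take a $\lambda$-sample of $w$ with $2c\lambda\ge C'+1$, where $c$ is the constant in (\ref{sample}). On the event just described, w.h.p.
\[
t_i(\s^{++})\ge|w|\to\infty,\qquad t_i(\s^{--})\le t_i(\s)\to-\infty,\qquad K_i(A),K_i(B)\to\infty .
\]
By Lemma \ref{lD}(d), $D_i(A,B)$ diverges on this event, which contradicts (\ref{sum}).

So $a$ is pivotal with probability bounded below. On that event $t_i(\s^{a,\pm})\to\pm\infty$ in probability, by Lemma \ref{lquiet}. In particular $K_{ia}\to\infty$.

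Now let $w$ be the row with only the entry at $a$ removed, and suppose that $|w|\to\infty$ along a subsequence. Along a further subsequence, either the largest entry of $w$ diverges or $w$ is spread. In the first case let $B$ consist of the site of that entry. In the second take $B$ from a $1$-sample. With $A=\{a\}$ we get an admissible pair with $e(A,B)\le\Delta$ and $K_i(B)\to\infty$. By Lemma \ref{lD}(d), $D_i(A,B)$ diverges on the event that $a$ is pivotal, again contradicting (\ref{sum}).

Hence $|w|$ is bounded and $w\cdot\s$ is tight. Since $t_i(\s^{a,\pm})=\pm K_{ia}+h_i+w\cdot\s$, we conclude that $K_{ia}-|h_i|\to\infty$.
\end{proof}

\noindent\emph{Proof of Theorem \ref{t2}.}
By Lemma \ref{lcopy}, each row of $K$ has exactly one large entry. As $K$ is symmetric, $\theta$ is an involution for large $n$. Write
\[
t_i(\s)=K_{i,\theta i}\s_{\theta i}+h_i+u_i(\s),\qquad\delta_i=e^{-2(K_{i,\theta i}-|h_i|)} .
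\]
By (\ref{gauss}),
\begin{equation}\label{up}
\mathbb P(\tau_i\ne\s_{\theta i})\le\pi\big[e^{-2\s_{\theta i}t_i}\big]\le\delta_i\,\pi\big[e^{2|u_i|}\big]\le C\delta_i .
\end{equation}
In the other direction, let $E_i$ be the event that $h_i\s_{\theta i}\le0$ and $|u_i|\le C$. If $C$ is large enough,
\begin{equation}\label{low}
\pi(E_i)\ge\tfrac14,\qquad\sech^2t_i\ge c\delta_i\ \text{ on }E_i .
\end{equation}
Under $\mu$, given all other variables, the odds of $(\s_{\theta i},\tau_i)=(1,1)$ against $(-1,-1)$ are
\[
\exp\big(2[h_i+h_{\theta i}+u_i(\s)+u_{\theta i}(\tau)]\big).
\]
Both outcomes have probability $\frac12+o(1)$, and the $u$'s are tight. So $h_i+h_{\theta i}$ is bounded, and
\begin{equation}\label{twin}
\delta_{\theta i}\le C\delta_i .
\end{equation}

Next we locate the entries of $K$ that produce the Ising couplings. Let $\{x,y\}$ be an edge. For $j\ne\theta x,\theta y$ the entries $K_{jx}$ and $K_{jy}$ are bounded, so
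\[
D_j(x,y)\le CK_{jx}K_{jy}\sech^2t_j(\s).
\]
The sum of these terms tends to zero in mean, by Lemmas \ref{lquiet} and \ref{lcopy}, the symmetry of $K$ and the Cauchy--Schwarz inequality. Then (\ref{sum}) and Lemma \ref{lD}(a) give $K_{\theta x,y}+K_{\theta y,x}\ge2J-o(1)$.

Conversely, let $x\ne y$ and $K_{\theta x,y}\ge J/2$. W.h.p.\ $t_{\theta x}$ changes sign with $\s_x$, so $D_{\theta x}(x,y)\ge c$ by Lemma \ref{lD}(b). By (\ref{sum}), $\{x,y\}$ is then an edge. Thus, for large $n$ and all $x\ne y$,
\begin{equ*placeholder*}
\end{equ*placeholder*}
\begin{equation}\label{edge}
\{x,y\}\text{ is an edge}\iff\max(K_{\theta x,y},K_{x,\theta y})\ge J/2 .
\end{equation}
The right side is unchanged when $(x,y)$ is replaced by $(\theta x,\theta y)$. So $\theta$ is an automorphism.

Call $i$ \emph{good} if $\theta i$ has two neighbors $y_i,z_i$ with $K_{iy_i},K_{iz_i}\ge J/2$. Applying (\ref{edge}) to three edges at $x$ shows that $x$ or $\theta x$ is good. By (\ref{up}) and (\ref{twin}), it suffices to prove that $\sum_{i\text{ good}}\delta_i^2\to0$.

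Split the good sites into a bounded number of classes, so that within a class the sites $\theta i$ are at mutual distance at least $4$. Fix a nonempty class and let $\rho^2=\sum\delta_i^2$, summed over that class. Select each $i$ in the class independently with probability $\delta_i/\rho$, and let
\[
A=\{y_i:i\text{ selected}\},\qquad B=\{z_i:i\text{ selected}\}.
\]
This pair is admissible. By the spacing and the absence of triangles, $e(A,B)=0$. For a selected $i$, Lemma \ref{lD}(b) and (\ref{low}) give $D_i(A,B)\ge c\delta_i{\bf 1}_{E_i}$. Hence, by (\ref{sum}),
\[
Y:=\sum_{i\text{ selected}}\delta_i{\bf 1}_{E_i}\longrightarrow0\qquad\text{in probability.}
\]
On the other hand, $\E Y\ge\rho/4$ and $\E Y^2\le\rho^2+\sum\delta_i^3/\rho\le2\rho^2$. The Paley--Zygmund inequality gives $\mathbb P(Y\ge\rho/8)\ge1/128$. Therefore $\rho\to0$. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
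\section{The planar Ising model}

We now prove Theorem \ref{t3}(c). We start from the one-sided couplings of \cite{LS,DSS2,ADSST}, in which a spin sees itself and only two of its neighbors. An even function of three spins contains only pair terms. The leading error is therefore a pair interaction, and we can subtract it by changing $k$.

\subsection{The corrected couplings}

Let $J$ be supported on $\{\pm u,\pm v\}$. For $x=u,v$ put $S_x=\sinh4J(x)$ and $C_x=\cosh4J(x)$. With $\delta=e^{-2q}$, take $h=0$ and
\begin{equation}\label{kk}
\begin{aligned}
k(0)&=q,&\qquad k(u)&=2J(u)+\delta S_uC_v,\\
k(u-v)&=-\delta S_uS_v,&k(v)&=2J(v)+\delta C_uS_v,
\end{aligned}
\end{equation}
with $k=0$ elsewhere. As $\delta\to0$,
\begin{align*}
\psi=e^{-2\s_0t}&=\delta\,e^{-4J(u)\s_0\s_u-4J(v)\s_0\s_v}+O(\delta^2)\\
&=\delta\big(C_uC_v-S_uC_v\,\s_0\s_u-C_uS_v\,\s_0\s_v+S_uS_v\,\s_u\s_v\big)+O(\delta^2).
\end{align*}
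In the reflected PCA, $P_i(-\s_{-i}|\s)$ equals $\psi/(1+\psi)$ evaluated at $\s_{\cdot-i}$. By the first line it lies between $c\delta$ and $C\delta$.

Inserting the second line in $f=\s_0t-\log2+\log(1+\psi)$ gives
\[
f=\text{const}+2J(u)\s_0\s_u+2J(v)\s_0\s_v+\delta S_uS_v\,(\s_u\s_v-\s_0\s_{u-v})+g(\s),
\]
where $g$ depends on four spins and $|g|\le C\delta^2$. The two monomials in parentheses are translates of each other, so they cancel in the sum over the torus. Thus $F=\log(\pi^{PCA}/\pi^G)$ satisfies
\begin{equation}\label{F}
F(\s)=\text{const}+\sum_{i\in V}g(\s_{i+\cdot}),\qquad|F(\s^x)-F(\s)|\le C\delta^2 .
\end{equation}

\subsection{Distance between $\pi^{PCA}$ and $\pi^G$}

Apply (\ref{poinc}) to $\varphi=e^{F/2}$. We have $\pi^G(\varphi^2)=1$, and (\ref{F}) gives $|\varphi(\s^x)-\varphi(\s)|\le C\delta^2\varphi(\s)$. By the Cauchy--Schwarz inequality,
\[
\|\pi^{PCA}-\pi^G\|_{TV}^2\le\tfrac14\,\pi^G[(\varphi-1)^2]\;\pi^G[(\varphi+1)^2]=\Var_{\pi^G}(\varphi)\le C\delta^4|V| .
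\]
This proves Theorem \ref{t3}(c). \qed

\medskip
The error vanishes when $\delta^4|V|\to0$. Up to the reflection, each step may thus flip any number $o(|V|^{3/4})$ of spins on average. For a ferromagnet the only negative coupling in (\ref{kk}) is $k(u-v)$, and it tends to zero with $\delta$. It is nevertheless essential: without a negative coupling the PCA would be attractive, and Theorem \ref{t2} would bring the exponent back to $1/2$.

\end{document}
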